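# Unconditional stability of the discontinuous Hamilton Monte Carlo for the grand canonical ensemble

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask whether the particle number in the discontinuous Hamilton Monte Carlo (DHMC) of Li, Luo and Luo stays bounded when the dynamics is discretized and the Metropolis test is dropped. The answer depends on the number of insertions and deletions attempted in one trajectory. With one attempt, the method is the usual Metropolis exchange scheme. We find the criterion for its random batch version to be transient, and give superstable potentials for which the particle number diverges at every step size. With sufficiently many attempts, the Laplace momentum removes this failure. For superstable potentials, we prove geometric ergodicity *whatever the integrator does to the particles*, with constants independent of the integrator. The number of attempts required is quadratic in the inverse superstability constant, and the exponent is optimal. For the truncated Lennard-Jones potential, any number of attempts suffices, and the mean density is bounded uniformly in the volume. Error bounds for the invariant measure follow.

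## 1 Introduction

A simulation of the grand canonical ensemble alternates between moving particles and exchanging them with a reservoir [4]. In hybrid schemes, the exchanges use exact energy differences, while the motion is computed by an inexact integrator.

The transdimensional DHMC of Li, Luo and Luo [9], which extends [12], is a scheme of this kind. The particle number $N$ is embedded in the real line and given a Laplace momentum. Its kinetic energy pays the free energy barrier of each insertion or deletion, much as Creutz's demon [2] pays for a spin flip. Detailed balance for the ideal dynamics is proved in [9], and invariance for related Langevin dynamics in [8]. The practical algorithm uses Verlet steps and random batch forces [6], with no correction for their errors.

For fixed $N$ in a periodic box, such a chain cannot escape to infinity, because the positions are bounded and the momenta are resampled. When $N$ varies, it can. The stiffness and the random batch noise both grow with $N$, so no step size is accurate in all dimensions. For large $N$, exchanges are decided on configurations that need not resemble the Gibbs measure. Does the particle number still come back?

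Existing results do not answer this question. The Metropolis birth-death sampler [5] is designed to preserve the target exactly. The closest work is that of Le Guével, Lavancier and Manent [7]. They allow general motion between births and deaths and obtain geometric ergodicity by comparison with a simple birth-death process, in the manner of Preston [13]. For Gibbs measures, such a comparison uses a uniform lower bound on the insertion energy. This bound fails for the Lennard-Jones potential, and for every continuous pair potential that takes a negative value. In fixed dimension, unadjusted schemes are known to be transient for some rapidly growing potentials [14], but there the divergence is in the positions.

In this paper, we show that the answer depends on the number $J$ of attempts between two momentum resamplings. For large $N$ the barriers are typically of order $N$, so a Metropolis test sees only their *signs*. The Laplace momentum accumulates the barriers and responds to their *mean*, which is the quantity controlled by superstability [15]. Our results are as follows.

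- For superstable potentials and long enough trajectories, the DHMC is geometrically ergodic under arbitrary motion of the particles (Theorem 3.1). The exponent in the required length is optimal, and stability cannot replace superstability (Theorem 4.2).
- A Lennard-Jones core removes the condition on the length (Theorem 3.2).
- With $J=1$, the random batch algorithm can be transient at every step size, for a potential on which long trajectories are ergodic (Theorem 4.1).
- In the stable cases, the invariant measure has total variation error $O(h^2)$, or $O(h)$ with random batches (Theorem 5.1).

Section 2 recalls the algorithm. Sections 3 and 4 contain the positive and negative results respectively, and Section 5 gives the error bounds.

## 2 A Brief Review of the DHMC

In this section, we fix the notation. Let $\Omega=(\mathbb R/L\mathbb Z)^d$, and set the inverse temperature and the particle mass to one. The target is

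$$
\pi(q^N,N)\propto\frac1{N!}\exp\Big(\mu N-\sum_iV(q_i)-U(q^N)\Big),\qquad U(q^N)=\sum_{i<j}\phi(q_i,q_j).
$$

Here $V$ is smooth, and $\phi:\Omega^2\to(-\infty,\infty]$ is measurable, symmetric and bounded below. New particles are drawn from a smooth positive density $\nu$. Put $\lambda(x)=e^{\mu-V(x)}/\nu(x)$. The barriers of [9] for inserting a particle at $x$ and for deleting particle $i$ are

$$
\delta\mathcal H^+=\sum_j\phi(x,q_j)+\log\frac{N+1}{\lambda(x)},\qquad
\delta\mathcal H^-=-\sum_{j\ne i}\phi(q_i,q_j)-\log\frac N{\lambda(q_i)},
\tag{2.1}
$$

with $\delta\mathcal H^-=+\infty$ when $N=0$.

The index $n$ has momentum $p_n$ and mass $m_n$. Write $\sigma=\operatorname{sign}(p_n)$ and $K=|p_n|/m_n$. Started at $N+\frac12$ and run for time $Jm_n$, the index meets exactly $J$ interfaces and ends at the middle of a cell. We randomize the evolution time through $J$, and assume throughout that

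$$
J\in\{1,\dots,\bar J\},\qquad \mathbb P(J=1)>0 .
$$

**Algorithm 1** (one trajectory). Draw independently $J$, standard Gaussian momenta, a uniform sign $\sigma$, and $K\sim\mathrm{Exp}(1)$. Repeat the following $J$ times.

1. Move the particles.
2. If $\sigma=+1$, propose a particle at $x\sim\nu$, with a Gaussian momentum and a uniformly random place in the list. If $\sigma=-1$, propose to delete a uniformly chosen particle.
3. If $\delta\mathcal H<\infty$ and $\delta\mathcal H\le K$, accept and replace $K$ by $K-\delta\mathcal H$. Otherwise reverse $\sigma$.
4. Move the particles.

Steps 2 and 3 form an *attempt*. A *move* is any randomized measurable rule for changing the positions and momenta of the existing particles. It may depend on the whole past of the current trajectory. It cannot change $N$, $\sigma$ or $K$, and the proposals are drawn afresh. We denote by $P$ the resulting kernel on configurations, and by $\Delta N$ the change of $N$ in one trajectory.

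In the *discretized DHMC*, $h=m_n/\ell$ with $\ell$ odd, and each cycle consists of $\ell$ Verlet steps

$$
q\leftarrow q+\tfrac h2p,\qquad p\leftarrow p+hF(q),\qquad q\leftarrow q+\tfrac h2p .
$$

The attempt is made halfway through the momentum update of the middle step. For $J\equiv1$, it is accepted with the Metropolis probability $\min\{1,e^{-\delta\mathcal H}\}$.

In the random batch version with batch size two, the particles are paired uniformly at random at each step, and again after each attempt. One particle is left alone if $N$ is odd. A particle $i$ with partner $j$ feels the force

$$
F_i=-\nabla V(q_i)-c_N\nabla_1\phi(q_i,q_j).
\tag{2.2}
$$

This is unbiased if $c_N=N-1$ for even $N$ and $c_N=N$ for odd $N$.

## 3 Unconditional Stability of the DHMC

In this section, we prove ergodicity with no assumption on the moves. For a signed measure $\xi$, put $\|\xi\|_\kappa=\int e^{\kappa N}\,d|\xi|$. We call the DHMC *unconditionally stable* if there are $\kappa,c,C>0$ such that, for every choice of moves, $P$ has a unique invariant probability measure $\pi_\infty$ and

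$$
\|\pi_\infty\|_\kappa\le C,\qquad \|(\pi_1-\pi_2)P^t\|_\kappa\le Ce^{-ct}\|\pi_1-\pi_2\|_\kappa
\tag{3.1}
$$

for all probability measures $\pi_1,\pi_2$ and all $t\ge0$.

### 3.1 A drift criterion

**Lemma 3.1.** Let $\eta>0$.

(a) If $\mathbb E\Delta N\le-\eta$ for every initial configuration with $N\ge N_0$, then $\pi_\infty$ exists, is unique and satisfies (3.1). The constants depend only on $\eta$, $N_0$, $\inf\phi$, $\lambda$ and the law of $J$.

(b) If $\phi$ is bounded and $\mathbb E\Delta N\ge\eta$ for every initial configuration with $N\ge N_0$, then $N_t\to\infty$ almost surely.

*Proof.* Put $\kappa=\eta/(2\bar J^2)$ and $\gamma=1-\kappa\eta/2$. We use $|\Delta N|\le\bar J$ and $e^y\le1+y+y^2$ for $|y|\le1$.

(a) For $N\ge N_0$, we have $\mathbb Ee^{\kappa\Delta N}\le\gamma$. Hence $W=e^{\kappa N}$ satisfies $P^kW\le\gamma W+b$ for all $k\ge1$, with $b$ independent of $k$.

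On $\{1\le N\le k\}$, the deletion barriers are bounded above. A trajectory with $J=1$, $\sigma=-1$ and sufficiently large $K$ therefore removes a particle, or leaves the empty configuration unchanged. Thus $P^k(\cdot,\{\emptyset\})\ge\alpha_k>0$ on $\{N\le k\}$, whatever the moves.

We use Harris' theorem in the form of [3]. Suppose a kernel $Q$ satisfies $QW\le\gamma W+b$ and dominates a fixed nonzero measure on $\{W\le r\}$, for some $r>2b/(1-\gamma)$. Then $Q$ has a unique invariant probability measure, and it contracts differences of probability measures in a norm equivalent to $\int(1+W)\,d|\cdot|$. The constants depend only on $\gamma$, $b$, $r$ and the mass of the dominated measure. Applying this to $Q=P^k$ with $k$ large gives (a).

(b) The process $e^{-\kappa N_t}$ is a supermartingale while $N_t\ge N_0$. For $N_2>N_1\ge N_0$, the probability of ever falling below $N_1$ from level $N_2$ is thus at most $e^{-\kappa(N_2-N_1)}$. Trajectories with $J=1$, $\sigma=+1$ and large $K$ show that the chain leaves every set $\{N\le k\}$ almost surely. These two facts give (b). ∎

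### 3.2 Superstable potentials

We make the following assumption.

**(S)** There are a continuous symmetric $\phi_0\le\phi$ and constants $0<a\le M$ such that $|\phi_0|\le M$ and, for every probability measure $\rho$ on $\Omega$,

$$
\iint\phi_0\,d\rho\,d\rho\ge a,\qquad \iint\phi_0\,d\rho\,d\nu\ge a .
\tag{3.2}
$$

**Remark 3.1.** The first inequality is superstability in the box $\Omega$: it gives $U\ge\frac a2N^2-\frac M2N$. For translation invariant $\phi_0$ and uniform $\nu$, the second follows by taking $\rho=\nu$ in the first. For a general kernel, a minimizer $\rho_*$ of $\iint\phi_0\,d\rho\,d\rho$ satisfies $\int\phi_0(\cdot,y)\rho_*(dy)\ge a$ everywhere. A smooth positive approximation of $\rho_*$ is then an admissible $\nu$, with $a/2$ in place of $a$.

The next lemma substitutes for the equilibrium identities that an inexact integrator destroys. It holds for every configuration.

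**Lemma 3.2.** Assume (S). Let $\rho$ be a probability measure and $u(x)=\int\phi_0(x,y)\rho(dy)$. Then

$$
\int u^2\,d\rho\le M\int u\,d\rho,\qquad \int e^{-\theta u}\,d\rho\le1\quad\text{for }0\le\theta\le1/M .
$$

*Proof.* The measure $\tilde\rho=(1-u/M)\rho$ is nonnegative, so (3.2) gives

$$
0\le\iint\phi_0\,d\tilde\rho\,d\tilde\rho
\le\int u\,d\rho-\frac2M\int u^2\,d\rho+\frac1M\Big(\int|u|\,d\rho\Big)^2 .
$$

The Cauchy–Schwarz inequality yields the first claim. The second follows from $e^{-\theta u}\le1-\theta u+\theta^2u^2$. ∎

**Theorem 3.1.** Assume (S). If $\mathbb EJ\ge36(M/a)^2$, the DHMC is unconditionally stable.

*Proof.* Condition on $J$. During the trajectory, the particle number stays between $N_-$ and $N_+$, defined as its initial value minus and plus $\bar J$. Take the initial value so large that

$$
N_+\le2N_-,\qquad N_-\ge e^M\sup\lambda,\qquad MN_+\ge1 .
$$

At each attempt, let $\rho$ be the current empirical measure, and define $u$ as in Lemma 3.2. By (2.1),

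$$
\delta\mathcal H^+\ge Nu(x),\qquad -\delta\mathcal H^-\ge Nu(q_i).
\tag{3.3}
$$

Given the past, $x\sim\nu$ and $q_i\sim\rho$. Both $u(x)$ and $u(q_i)$ lie in $[-M,M]$ and have conditional mean at least $a$.

Split the trajectory into *runs* of attempts with the same $\sigma$. A run ends at a rejection or at the end of the trajectory.

**Step 1: a downward run may never be reversed.** Put $\theta=1/(MN_+)$. By (3.3) and Lemma 3.2, each deletion attempt satisfies

$$
\mathbb E\big[e^{-\theta(K-\delta\mathcal H^-)}\,\big|\,\text{past}\big]\le e^{-\theta K}.
$$

A rejection means $K-\delta\mathcal H^-<0$. By optional stopping, a downward run with current energy $K$ ends in a rejection with probability at most $e^{-\theta K}$.

If $u(q_i)>0$ at the first attempt of the run, that attempt is accepted and leaves $K\ge Nu(q_i)$. The run therefore contains no rejection with conditional probability at least

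$$
\int\big(1-e^{-\theta Nu_+}\big)\,d\rho\ge(1-e^{-1})\,\theta N\int u_+\,d\rho\ge\frac a{4M}.
$$

Here we used $\theta Nu_+\le1$ and $\theta N\ge1/(2M)$. The number $D$ of rejected deletions consequently satisfies $1+\mathbb ED\le4M/a$.

**Step 2: upward runs are short.** Let $K_0$ be the energy at the start of an upward run, and $\tau$ its number of attempts. If the run opens the trajectory, $K_0$ has mean one. Otherwise it follows a rejected deletion, and $K_0<\delta\mathcal H^-\le MN_+$.

The first $\tau-1$ attempts are accepted, so their barriers sum to at most $K_0$. By (3.3), the $\tau$ values of $Nu(x)$ sum to at most $K_0+MN_+$. Each has conditional mean at least $aN_-$. Optional stopping gives $aN_-\mathbb E\tau\le2MN_+$, conditionally on the earlier runs. Hence $\mathbb E\tau\le4M/a$.

**Step 3: the drift.** There are at most $1+D$ upward runs. The total number $I$ of insertion attempts therefore has mean at most $16(M/a)^2$. Exactly $J-I-D$ deletions are accepted, so $\Delta N\le2I+D-J$. Averaging over $J$, we obtain

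$$
\mathbb E\Delta N\le32(M/a)^2+4M/a-1-\mathbb EJ\le-1 .
$$

Lemma 3.1(a) completes the proof. ∎

### 3.3 Potentials with a singular core

For a bounded short-range potential, $a$ is at most of order $L^{-d}$, so the length required in Theorem 3.1 grows with the box. A strong core removes this restriction.

Let $L\ge1$, let $\nu$ be uniform, and let $\phi(x,y)=\varphi(x-y)$, where

$$
\varphi\ge-M,\qquad \varphi(x)\ge0\ \text{ for }|x|\ge R,\qquad \varphi(x)\ge c_0|x|^{-s}\ \text{ for }|x|\le r_0 .
\tag{3.4}
$$

Here $M,c_0>0$, $R\ge1$ and $0<r_0\le\frac12$. In a fixed box, the middle condition is vacuous for large $R$. The three-dimensional Lennard-Jones potential has $s=12>2d$.

**Theorem 3.2.** Assume (3.4), and let $J$ have any law allowed in Section 2.

(a) If $s>d$, the DHMC is unconditionally stable.

(b) If $s>2d$, then $\int N\,d\pi_\infty\le\varrho_*L^d$ for every choice of moves. The constant $\varrho_*$ depends only on $d$, $\bar J$, $z=\sup e^{\mu-V}$ and the constants in (3.4), and not on $L$.

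*Proof.* Put $\varrho=N/L^d$ and $\alpha=d/s<1$. We consider $\varrho\ge\varrho_0$ with $\varrho_0$ large, so that $\varrho$ changes by at most a factor two during a trajectory. Let $k(x)$ count the particles in the ball $B(x,3R)$. Then $\int k\,dx\le CN$. The constants $c,C$ below do not depend on $L$.

**Step 1: deletions.** Call particle $i$ *bound* if $\sum_{j\ne i}\varphi(q_i-q_j)<0$. By (3.4), a bound particle in $B(x,R)$ is at distance at least $c\,k(x)^{-1/s}$ from every other particle. This ball thus contains at most $Ck(x)^\alpha$ bound particles. Integrating in $x$ and using Jensen's inequality, there are at most $CL^d\varrho^\alpha$ bound particles in all.

Deleting any other particle has $\delta\mathcal H^-\le0$ when $\varrho\ge z$. Each deletion therefore fails with conditional probability at most $C\varrho^{\alpha-1}$.

**Step 2: the drift.** Let

$$
A=\Big\{x:\sum_j\varphi(x-q_j)\ge0\Big\},
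$$

and let $w$ be a lower bound for $\nu(A)$ over all configurations with the initial particle number. On $A$, we have $\delta\mathcal H^+\ge\log(\varrho/z)\ge1$. Also $\mathbb P(K<1)>\frac12$. A trajectory starting upward is therefore rejected at its first attempt with probability at least $w/2$.

By Step 1, a trajectory starting downward has $\Delta N=-J$ except with probability $C\bar J\varrho^{\alpha-1}$. Averaging over the initial direction gives

$$
\mathbb E\Delta N\le-w/4+C\bar J^2\varrho^{\alpha-1}.
\tag{3.5}
$$

For fixed $L$, the core is not integrable, so there is $M'$ with $\int\min(\varphi,M')\,d\nu\ge1$. The function $N^{-1}\sum_j\min(\varphi(x-q_j),M')$ has $\nu$-mean at least one and is at most $M'$. We may thus take $w=1/M'$. Now (3.5) and Lemma 3.1 prove (a).

**Step 3: uniformity in the volume.** By Markov's inequality, $k(x)\le C\varrho$ on at least half of $\Omega$. Fix such an $x$.

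If $B(x,3R/2)$ contains no particle, then $B(x,R/2)\subset A$. If it contains a particle $q_j$, then $B(q_j,c\varrho^{-1/s})\subset A$ by (3.4). In both cases $|A\cap B(x,2R)|\ge c\varrho^{-\alpha}$. Integrating in $x$ shows that we may take $w=c\varrho^{-\alpha}$.

If $\alpha<\frac12$, (3.5) becomes $\mathbb E\Delta N\le-c\varrho^{-\alpha}$ for $\varrho\ge\varrho_0$, with $\varrho_0$ independent of $L$. For $G=N^{2+\alpha}$, Taylor's formula then gives, after enlarging $\varrho_0$,

$$
PG-G\le-cNL^{d\alpha}\,\mathbf 1_{\{\varrho\ge\varrho_0\}}+CL^{d(1+\alpha)}.
$$

By (a), $G$ is integrable under $\pi_\infty$. Integrating this inequality proves (b). ∎

## 4 Instability for Short Trajectories

In this section, we show that the condition on $J$ in Theorem 3.1 cannot be dropped, even for the random batch integrator.

### 4.1 The random batch method with one attempt

Let $\phi$ be Lipschitz and piecewise smooth. Assume that, for almost every $x$, the vector $\nabla_1\phi(x,Y)$ has a density when $Y$ is uniform on $\Omega$. In (2.2) we allow any weights $c_N\to\infty$. The first observation is that a large system is scrambled by a single step.

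**Lemma 4.1.** Fix $h>0$ and $k\ge1$. Start $N$ particles with Gaussian momenta, and perform $k$ random batch Verlet steps followed by $q\leftarrow q+\frac h2p$. Let $\rho_N$ be the empirical measure of the resulting positions. For every bounded measurable $g$,

$$
\int g\,d\rho_N\to|\Omega|^{-1}\int g\,dx
$$

in probability as $N\to\infty$, uniformly in the initial positions.

The proof is given in Appendix A. Define

$$
\bar u(x)=\frac1{|\Omega|}\int\phi(x,y)\,dy,\qquad
v=\frac12\Big(\nu\{\bar u<0\}-\frac{|\{\bar u>0\}|}{|\Omega|}\Big).
$$

**Theorem 4.1.** Suppose also that $\bar u\ne0$ almost everywhere. Consider the random batch DHMC with $J\equiv1$, any odd $\ell\ge3$, any $h>0$ and any $\mu$.

(a) If $v<0$, the chain is geometrically ergodic. If $v>0$, then $N_t/t\to v$ almost surely, and there is no invariant probability measure.

(b) There are smooth $\phi$ and $\nu$ satisfying (S) for which $v>0$. For these, the chain with $J\equiv1$ is transient at every step size, while the chain with $\mathbb EJ\ge36(M/a)^2$ is geometrically ergodic at every step size.

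*Proof.* (a) Lemma 4.1 applies to the positions at the attempt, with $k=(\ell-1)/2$. Since $\phi$ is uniformly continuous, $\int\phi(\cdot,y)\rho_N(dy)\to\bar u$ uniformly on $\Omega$, in probability. Hence

$$
\delta\mathcal H^+/N=\bar u(x)+o(1),\qquad \delta\mathcal H^-/N=-\bar u(q_i)+o(1),\qquad K/N=o(1)
$$

in probability. Here $x\sim\nu$, and $q_i$ is asymptotically uniform. The acceptance probabilities therefore tend to $\nu\{\bar u<0\}$ and $|\{\bar u>0\}|/|\Omega|$ respectively.

Thus $\mathbb E\Delta N\to v$, uniformly in the initial positions, and Lemma 3.1 applies. When $v>0$, the strong law for bounded martingale differences gives the speed.

(b) On $\mathbb R/2\pi\mathbb Z$, take a small $b>0$ and put

$$
\psi(x)=\cos x+\cos2x+b,\qquad \phi(x,y)=\psi(x)\psi(y)+b^2,\qquad \nu(x)=\frac{1-2b\cos x}{2\pi}.
$$

Since $\int\psi\,d\nu=0$, (S) holds with $a=b^2$. The density assumption holds because $\psi$ is analytic and nonconstant. Moreover,

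$$
\bar u(x)=b\big[(2\cos x-1)(\cos x+1)+2b\big].
$$

The product in the brackets is negative on two thirds of the circle, so $v\to\frac16$ as $b\to0$. The last assertion is Theorem 3.1. ∎

**Remark 4.1.** For uniform $\nu$, transience is decided by the *median* of $\bar u$, whereas superstability only makes its *mean* positive. For a translation invariant superstable potential on the torus, $\bar u$ is a positive constant, and this failure does not occur.

It does occur between reflecting walls. Take $\varphi(x)=\cos x+\cos2x+b^2$ on $[-\pi-b,\pi+b]$, with uniform insertion. Unfolding the interval gives a torus with a Lipschitz, piecewise smooth kernel, so Theorem 4.1(a) applies. Here $\bar u=\frac b\pi(\cos2x-\cos x+O(b))$, and again $v\to\frac16$.

### 4.2 Sharpness of the assumptions

The moves in this subsection are adversarial. They mark the limits of a statement about arbitrary moves, and are not models of an integrator.

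**Theorem 4.2.** Let $\nu$ be uniform.

(a) Fix $\varepsilon>0$. For every sufficiently small $a$, there are a smooth $\phi$ satisfying (S) with $M=2$, and a choice of moves, such that $N_t\to\infty$ almost surely whenever $\bar J\le a^{-2+\varepsilon}$.

(b) Let $\phi(x,y)=\cos(x-y)+a$ on $\mathbb R/2\pi\mathbb Z$. For every $\bar J$ and all sufficiently small $a\ge0$, there are moves for which $N_t\to\infty$ almost surely.

The case $a=0$ of (b) is the cosine potential tested in [9], which is stable but not superstable.

*Proof.* By Lemma 3.1(b), it suffices to bound $\mathbb E\Delta N$ below by a positive constant for large $N$. Put $y=K/N$. Below, $o(1)$ refers to $N\to\infty$ with $a$ and $\bar J$ fixed. Prescribed fractions of particles are rounded down.

(a) Choose a smooth $\psi$ from $\Omega$ onto $[-1,1]$, with $\int\psi\,d\nu=0$ and $\psi=-2a$ on a set $A$ with $\nu(A)\ge1-4a$. Put $\phi(x,x')=\psi(x)\psi(x')+a$. Then (S) holds.

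Write $m=N^{-1}\sum_j\psi(q_j)$. Up to $o(1)$, an insertion lowers $y$ by $m\psi(x)+a$, and a deletion raises $y$ by $m\psi(q_i)+a$. Before each attempt, arrange the particles as follows.

- If $\sigma=+1$ and $y>2a$, put them all at a zero of $\psi$. The insertion costs $a$ and is accepted.
- If $\sigma=+1$ and $y\le2a$, put them all where $\psi=1$. An insertion in $A$ costs $-a$ and is accepted.
- If $\sigma=-1$ and $r:=\sqrt{y+2a}\le1$, put a fraction $2r/(1+r)$ where $\psi=1$, and the rest where $\psi=-r$. Then $m=r+o(1)$. If $r>1$, do nothing.

An insertion is thus rejected with probability at most $4a$, and only when $y\le2a$. Given $J$, the mean number of downward runs is at most $\frac12+4aJ$. Outside an initial event of probability $o(1)$, each of them starts with $r\le2\sqrt a$.

Deleting a particle with $\psi=-r$ would leave $y=-a+o(1)$, and is rejected. A deletion therefore succeeds with probability at most $2r$. If it succeeds, $r^2$ becomes $r^2+r+a+o(1)\le3r$.

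Fix an integer $k\ge1$ with $2^{-k}<\varepsilon$, and take $a$ so small that $3a^{2^{-k}}\le1$. After $j<k$ successive deletions, induction gives $r\le3a^{2^{-j-1}}$. A downward run thus makes at least one deletion with probability at most $6\sqrt a$, and at least $k$ with probability at most $6^ka^{1-2^{-k}}$.

Now $\Delta N$ equals $J$, minus the number of rejections, minus twice the number of deletions. Hence

$$
\mathbb E[\Delta N\mid J]\ge J-4aJ-\big(\tfrac12+4aJ\big)\Big(1+12k\sqrt a+2\cdot6^ka^{1-2^{-k}}J\Big)-o(1).
$$

For $J\le a^{-2+\varepsilon}$, the right side is at least $J-\frac12-\delta(a)J-o(1)$, where $\delta(a)\to0$ as $a\to0$. It exceeds $\frac14$ for small $a$ and large $N$.

(b) Put $\eta=1/(12\bar J^2)$ and $r=\eta^2/(16\bar J)$, and let $a\le r/4$.

Before an insertion, arrange that $N^{-1}\sum_je^{iq_j}=r+o(1)$. The insertion then raises $y$ by at most $r+o(1)$, and it is accepted if $\cos x<-\frac12$.

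Before a deletion, put a fraction $\eta$ of the particles at $0$. Split the rest equally between the two points where $\cos x=-\eta/2$. Each of these has $\delta\mathcal H^-/N\ge\eta^2/4-a-o(1)$.

Until a deletion succeeds, $y\le\eta^2/16+o(1)$ with probability $1-o(1)$, so only particles at $0$ can be deleted. Some deletion thus succeeds with probability at most $\bar J\eta+o(1)$. The first attempt is an accepted insertion with probability at least $\frac16$. Therefore

$$
\mathbb E\Delta N\ge\tfrac16-\bar J^2\eta-o(1)=\tfrac1{12}-o(1).\qquad∎
$$

## 5 Error of the Discretized DHMC

In this section, we apply (3.1) to the discretized algorithm. Since its constants do not depend on the integrator, no stability analysis of the Verlet scheme is needed. It is enough to estimate how far one step moves the Gibbs measure. This way of combining volume preservation with ergodicity follows Bou-Rabee and Owhadi [1].

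Assume either the hypotheses of Theorem 3.1 with smooth $\phi$, or those of Theorem 3.2(a). In the second case, assume also that $\varphi$ is smooth away from $0$, and that its derivatives up to order three are bounded by a polynomial in $|\varphi|$. This includes the periodized and the smoothly truncated Lennard-Jones potentials.

**Theorem 5.1.** Fix $m_n$ and the law of $J$. Let $\pi_h$ be the invariant measure of the discretized DHMC with $h=m_n/\ell$. With exact forces,

$$
\|\pi_h-\pi\|_\kappa\le Ch^2 .
$$

If a smooth part of the interaction is replaced by its unbiased random batch approximation, then $\|\pi_h-\pi\|_\kappa\le Ch$.

*Proof.* **Step 1: the attempts.** Let $\bar\pi$ be $\pi$ extended by the laws of $p$, $\sigma$ and $K$. By (2.1), its density satisfies

$$
\bar\pi(\text{after insertion})=\bar\pi(\text{before insertion})\,\nu(x)\,\mathcal N(p_{\rm new}),
$$

where $\mathcal N$ is the Gaussian density and $K$ has been replaced by $K-\delta\mathcal H^+$. The place in the list and the particle removed by the reverse move are both chosen with probability $1/(N+1)$.

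An attempt followed by $\sigma\mapsto-\sigma$ is therefore reversible for $\bar\pi$, as in [9]. In particular, an attempt preserves $\bar\pi$.

**Step 2: one Verlet step.** For fixed $N$, let $f=\exp(-U-\sum_iV(q_i)-|p|^2/2)$. The position and momentum updates act on densities as groups of $L^1$ isometries, with generators

$$
\mathcal A=-p\cdot\nabla_q,\qquad \mathcal B=-F\cdot\nabla_p,\qquad (\mathcal A+\mathcal B)f=0 .
$$

Since $\phi\ge-M$, each $|\phi(q_i,q_j)|$ is at most $|U|+MN^2$. Thus

$$
|\mathcal A^i\mathcal B^j\mathcal A^kf|\le C(1+N+|p|+|U|)^Cf,\qquad i+j+k\le3.
\tag{5.1}
$$

In the singular case, these functions extend continuously by zero to collisions. Taylor's formula therefore holds along almost every line. For either generator, the remainder of order $r$ applied to a function $g$ has $L^1$ norm at most $t^r/r!$ times the norm of the generator's $r$th power applied to $g$.

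Expanding the three factors from right to left, we find

$$
e^{h\mathcal A/2}e^{h\mathcal B}e^{h\mathcal A/2}f=f+h(\mathcal A+\mathcal B)f+\tfrac{h^2}2(\mathcal A+\mathcal B)^2f+O(h^3)=f+O(h^3).
$$

The remainder is controlled by the $L^1$ norms of the functions in (5.1).

We also have $U\ge-CN$. Under (S), this is Remark 3.1. Under (3.4), half of the particles have a neighbour within $CN^{-1/d}$, so $U\ge cN^{1+s/d}-MN^2$ for large $N$. The norms in (5.1) are thus at most $C^{N+1}$, and are summable against $e^{(\mu+\kappa)N}/N!$. A full step therefore changes $\bar\pi$ by $O(h^3)$ in $\|\cdot\|_\kappa$.

The first-order expansion gives $O(h^2)$ for each half step next to an attempt. With random batches, the random generator has mean $\mathcal B$ and obeys the same bounds. After averaging, the first-order expansion gives $O(h^2)$ for both full and half steps.

**Step 3: summation.** Moves do not increase $\|\cdot\|_\kappa$, and an attempt increases it by at most a factor $e^\kappa$. A trajectory has at most $\bar J\ell$ full steps and $2\bar J$ half steps. Telescoping gives $\|\pi P-\pi\|_\kappa\le Ch^2$, or $Ch$ with random batches. Finally,

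$$
\pi_h-\pi=\sum_{t\ge0}(\pi P-\pi)P^t,
$$

and (3.1) bounds this series with constants independent of $h$. ∎

**Remark 5.1.** The constants in Theorem 5.1 depend on the box. The bound covers observables dominated by $e^{\kappa N}$, such as the density and the compressibility. It does not cover the singular virial used to compute the Lennard-Jones pressure. For error expansions with singular potentials in fixed dimension, using a rejection step, see [10]; for smooth potentials, see [11].

## A Proof of Lemma 4.1

Let $p^k$ be the momenta after $k$ steps, and $x^k$ the positions at which the next force is evaluated. Thus $x^0=q+\frac h2p^0$. If $j$ is the partner of $i$ in that next step, then

$$
x_i^{k+1}=x_i^k+hp_i^k-h^2\nabla V(x_i^k)-h^2c_N\nabla_1\phi(x_i^k,x_j^k).
\tag{A.1}
$$

**Step 1: the dependence sets.** Define $D_0(i)=\{i\}$ and $D_{k+1}(i)=D_k(i)\cup D_k(j)$, omitting the second set if $i$ has no partner. Given the pairings, $(x_i^k,p_i^k)$ depends only on the initial momenta indexed by $D_k(i)$.

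Each $D_k(i)$ has at most $2^k$ elements, and each index lies in at most $2^k$ of these sets. Each set therefore meets at most $4^k$ of them.

Call every particle $0$-regular. Call $i$ $(k+1)$-regular if it has a partner $j$, both are $k$-regular, and $D_k(i)\cap D_k(j)=\emptyset$. The partner is uniform and independent of the earlier pairings. By induction, the expected fraction of particles that are not $k$-regular is $O(1/N)$ for each fixed $k$.

**Step 2: equidistribution of one particle.** If $Z$ has a density on $\mathbb R^d$, then $cZ$ modulo $L$ converges to the uniform law in total variation as $c\to\infty$. For a continuous, compactly supported density, this is the convergence of Riemann sums. The general case follows by approximation in $L^1$.

For a probability density $f$ on $\Omega$, let $\Delta_N(x,f)$ be the total variation distance between the uniform law and the law of $-h^2c_N\nabla_1\phi(x,Y)$ modulo $L$, where $Y\sim f$. By assumption, $\Delta_N(x,f)\to0$ for almost every $x$. Dominated convergence gives

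$$
\int\Delta_N(x,f)\,f_1(x)\,dx\to0
\tag{A.2}
$$

for any two probability densities $f,f_1$. The left side is Lipschitz in $(f,f_1)$ for the $L^1$ norm, uniformly in $N$. The convergence is therefore uniform on compact sets of densities.

We claim that, for $k\ge1$, the conditional law of $x_i^k$ given the pairings is within $\epsilon_k(N)\to0$ of uniform in total variation whenever $i$ is $k$-regular. The bound is independent of the initial positions.

Suppose $i$ is $(k+1)$-regular. In (A.1), $x_j^k$ is then independent of $(x_i^k,p_i^k)$. Condition on the latter pair. The first three terms become a translation, which does not affect the distance to the uniform law. The distance for $x_i^{k+1}$ is thus at most the left side of (A.2), with $f$ and $f_1$ the densities of $x_j^k$ and $x_i^k$.

For $k=0$, these densities are translates of a wrapped Gaussian, and form a compact family in $L^1$. For $k\ge1$, they converge to the uniform density by the induction hypothesis. This proves the claim.

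**Step 3: the empirical measure.** Given the pairings, the mean of $N^{-1}\sum_ig(x_i^k)$ differs from $|\Omega|^{-1}\int g\,dx$ by at most $2\|g\|_\infty$ times the sum of $\epsilon_k(N)$ and the fraction of particles that are not $k$-regular. Its variance is at most $4^k\|g\|_\infty^2/N$, since positions with disjoint dependence sets are independent. Steps 1 and 2 now give convergence in probability, uniformly in the initial positions. ∎
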